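\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb R}

\title{Sharp Identification and Observability\\ of Deep Residual Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of recovering the weights of unmasked multi-head softmax attention with skip connections, when the width $d$ and the number of heads are fixed and the depth $D$ grows. For $d\ge2$, the least Taylor order that locally identifies generic weights is $\Theta((\log D)^{1+1/d})$. Without skip connections, Konda showed that this order is $2\cdot3^{D-1}+1$. For $d\ge3$ and random weights with $1/D$ residual scaling, we prove a global inverse bound: the function determines every head and the order of the layers, with Lipschitz constant $\exp(O((\log D)^2/\log\log D))$. This bound is optimal up to the constant in the exponent. The number of noisy outputs necessary and sufficient for recovery is therefore $\exp(\Theta((\log D)^2/\log\log D))$. Short random prompts attain this rate, and adaptive prompts of any length cannot improve it.
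\end{abstract}

\tableofcontents

\section{Introduction}

When the input--output function of a network determines its weights, it remains to ask how closely the function must be inspected to see them. Konda \cite{konda} answered this for serial single-head attention without skip connections. For softmax, the last of $D$ layers first appears at Taylor order $2\cdot3^{D-1}+1$. If queries and keys have scale $t$, the weakest Jacobian singular value has size $|t|^{2\cdot3^{D-1}-1}$. Both effects come from the contraction of tokens toward their mean. That paper leaves skip connections and multiple heads open.

Skip connections remove the contraction but create another difficulty. All layers now appear at the same order, and only their interactions record which came first. At large depth there are also far more layers than coordinates in which to tell them apart. It is not evident whether the cost of recovery should be polynomial in the depth, exponential, or in between. The answer limits what any behavioral audit can establish about individual layers.

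We show that the cost lies in between, and we find its order. Theorem~\ref{thm:jets} gives the sharp Taylor order $(\log D)^{1+1/d}$. Theorem~\ref{thm:stable} recovers all weights of a random network from outputs of quasi-polynomial accuracy, against every competing network in the same parameter box. Theorem~\ref{thm:limit} shows that this accuracy is necessary. In particular, polynomially many noisy queries reveal almost nothing about a typical layer.

The recovery argument gives each layer an \emph{address}: the accumulated effect of the preceding layers on a probe token. Varying the surrounding tokens makes the address a vector of growing dimension, although the width is fixed. Certain Taylor coefficients of the network are sums of powers of these addresses. Since polynomials of low degree in many variables separate many points, a short jet separates all layers at once.

\section{Effective parameters and moment coordinates}\label{sec:model}

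Fix a width $d\ge2$ and a number of heads $H\ge1$. Positive constants $c,C$ depend only on $d,H$ and may change between occurrences. For a prompt $X=(x_1,\dots,x_n)$ with $x_a\in\R^d$, set
\[
S_M(X)_a=\frac{\sum_b e^{x_a^\top Mx_b}x_b}{\sum_b e^{x_a^\top Mx_b}}.
\]
Layer $i$, for $1\le i\le D$, is
\begin{equation}\label{eq:layer}
X\longmapsto X+\sum_{h=1}^H V_{ih}S_{M_{ih}}(X).
\end{equation}
The effective parameters are the $d\times d$ query--key products $M_{ih}$ and value--output products $V_{ih}$. We use the coordinates $\theta=(DV_{ih},M_{ih})_{i,h}$, and write $F_\theta(X)$ for the first output token. The other output tokens follow by symmetry.

Permuting the heads of a layer preserves $F_\theta$. Let $\dist(\theta,\theta')$ be the maximum-norm distance, minimized over these permutations. Our quantitative statements concern the box and the scale
\[
\Theta_D=[-1,1]^{2DHd^2},\qquad \Lambda_D=\frac{(\log D)^2}{\log\log D}.
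\]
On $\Theta_D$ the values have size $1/D$, which is the usual continuous-depth scaling, and the scores have unit size. In these statements, input tokens lie in $[-1,1]^d$.

Let $E$ denote the average over tokens, with moments $\mu_\beta=Ez^\beta$ and generating function $Z(\xi)=Ee^{\xi^\top z}$. A layer acts by
\begin{equation}\label{eq:meanfield}
z\mapsto z+g(z),\qquad g(z)=\sum_hV_{h}\nabla\log Z(M_{h}^\top z),\qquad E^{\rm new}f=Ef(z+g(z)).
\end{equation}
These formulas also make sense for indeterminate moments. Applying all layers to a test token $x$ gives a formal series $\Phi_\theta(x;\mu)$, graded by $\deg x=1$ and $\deg\mu_\beta=|\beta|$. Substituting $x_1$ and the empirical moments gives the Taylor series of $F_\theta$ at zero.

\section{Identification by short input jets}\label{sec:jets}

Let $T_N(\theta)$ be the array of Taylor coefficients of $F_\theta$ at $X=0$ through degree $N$. This is a polynomial map of $\theta$. Let $N_D$ be the least $N$ for which its differential is injective at some point, or equivalently at generic points. This is the order of local identification studied in \cite{konda}.

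\begin{theorem}[Sharp Taylor order with skip connections]\label{thm:jets}
There are $c,C>0$ such that, for all $D\ge2$ and all $n\ge C(\log D)^{1+1/d}$,
\[
c(\log D)^{1+1/d}\le N_D\le C(\log D)^{1+1/d}.
\]
The lower bound holds for every $n$.
\end{theorem}

The lower bound is a dimension count. Symmetry in the tokens leaves at most $\exp(CN^{d/(d+1)})$ independent coefficients through degree $N$. For the upper bound we exhibit a network whose addresses follow a Gray code in $\{0,1\}^m$, where $m\approx\log_2D$. Moments of degree $O(m^{1/d})$ carry the $m$ address coordinates, and powers of degree $O(m)$ separate the vertices of the cube. Appendix~\ref{app:jets} gives the proof.

This network has rank-one values and scores. Hence the upper bound also holds for generic weights with any prescribed positive head ranks.

The theorem also controls the Jacobian near collapse. Write $M_{ih}=Q_{ih}K_{ih}^\top$ with square factors. Consider the path $Q_{ih}=tU_{ih}$, $K_{ih}=tW_{ih}$, with $U,W,V$ generic and fixed.

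\begin{corollary}[Largest contact order]\label{cor:contact}
For $n$ as in Theorem~\ref{thm:jets}, there is a finite input bank on which the least positive singular value $\sigma(t)$ of the Jacobian in $(Q,K,V)$ satisfies
\[
a|t|^{N_D-1}\le\sigma(t)\le b|t|^{N_D-2}\qquad(0<|t|\ll1).
\]
Here $a,b>0$ depend on the path and the bank.
\end{corollary}

Thus the largest contact order is polylogarithmic in the depth. However, $a$ and $b$ may depend badly on $D$. To measure the actual cost of recovery, we now leave the collapse limit.

\section{Stable recovery of every layer}\label{sec:stable}

\begin{theorem}[Global identification and stability]\label{thm:stable}
Let $d\ge3$ and let $D$ be sufficiently large. There is $N\le C(\log D/\log\log D)^2$ such that the following hold with $n=N+1$ tokens.
\begin{enumerate}[label=\roman*.]
\item For $\theta$ outside a proper algebraic set and every real $\theta'$, the equality $T_N(\theta')=T_N(\theta)$ implies $\dist(\theta,\theta')=0$.
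\item If $\theta$ is uniform on $\Theta_D$, then with probability at least $1-1/D$,
\begin{equation}\label{eq:stability}
\dist(\theta,\theta')\le e^{C\Lambda_D}\,\|F_\theta-F_{\theta'}\|_{L^2}\qquad\text{for all }\theta'\in\Theta_D.
\end{equation}
The norm is taken over independent uniform tokens in $[-1,1]^d$.
\end{enumerate}
\end{theorem}

The competitor $\theta'$ has the same depth and head count. It may be degenerate, and it may place the heads in different layers. The proof rests on the following exact identity, which holds for all weights.

\begin{proposition}[Address identity]\label{prop:address}
Let $r\ge1$, $k\ge6r$ and $y\in\R^d$. Let $\tau_0$ and $\psi$ be forms on $\R^d$ of degrees $3$ and $k$. Evaluate $\Phi_\theta$ at the formal moments with generating function
\begin{equation}\label{eq:probe}
Z(\xi)=1+s^2\tau_0(\xi)+s\psi(\xi)+\frac{2s}{(k+1)!}(y^\top\xi)^{k+1}.
\end{equation}
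Define
\[
z_i(\psi)=\sum_{i'\le i}\sum_hV_{i'h}\nabla\psi(M_{i'h}^\top y),\qquad
\tau_i(\xi)=\tau_0(\xi)+(y^\top\xi)^2\,\xi^\top z_i(\psi).
\]
Then the coefficient of $s^{2r}$ in the part of degree $3r-1$ in $x$ is
\begin{equation}\label{eq:address}
(-1)^{r-1}\sum_{i,h}\tau_{i-1}(M_{ih}^\top x)^{r-1}\;V_{ih}\nabla\tau_{i-1}(M_{ih}^\top x).
\end{equation}
\end{proposition}

The moments in \eqref{eq:probe} do not come from a probability measure. This is harmless, because each Taylor coefficient is a polynomial in the moments and real prompts determine that polynomial.

In \eqref{eq:address}, each head contributes one term, and the rest of the network enters only through the address $z_{i-1}$. The address is linear in $\psi$, so these terms are a linear form times a power of another linear form. For random weights the addresses form a random walk, whose fresh increments separate each layer from the distant past and future. A Prony-type argument then recovers the terms individually. Appendix~\ref{app:stable} gives the details.

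\section{The limit of observability}\label{sec:limit}

The factor in \eqref{eq:stability} cannot be improved beyond the constant $C$, whatever prompts are used. Let $\|\cdot\|_\infty$ be the supremum norm over prompts of all lengths.

\begin{theorem}[Matching loss of sensitivity]\label{thm:limit}
For all sufficiently large $D$, the following hold.
\begin{enumerate}[label=\roman*.]
\item The box $\Theta_D$ has a partition into at most $\exp(D^{4/5})$ cells, on each of which $\|F_\theta-F_{\theta'}\|_\infty\le e^{-c\Lambda_D}$.
\item For all but a fraction $e^{-cD}$ of $\theta\in\Theta_D$, some $\theta'\in\Theta_D$ satisfies $\dist(\theta,\theta')\ge1/(2H)$ and $\|F_\theta-F_{\theta'}\|_\infty\le e^{-c\Lambda_D}$.
\item At every $\theta\in\Theta_D$ and for every prompt distribution, the Jacobian of $\theta\mapsto F_\theta\in L^2$ has at most $D^{4/5}$ singular values above $e^{-c\Lambda_D}$.
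\end{enumerate}
\end{theorem}

Differentiating \eqref{eq:stability} bounds every singular value below by $e^{-C\Lambda_D}$. For a random network and the prompts of Theorem~\ref{thm:stable}, all but a vanishing fraction of the singular values are therefore $\exp(-\Theta(\Lambda_D))$. The same holds for the eigenvalues of the Fisher information.

A \emph{noisy observation} of a prompt $X$ is $F_\theta(X)$ plus an independent standard Gaussian vector.

\begin{corollary}[Observation complexity of depth]\label{cor:samples}
Let $d\ge3$, let $D$ be sufficiently large, and let $\theta$ be uniform on $\Theta_D$.
\begin{enumerate}[label=\roman*.]
\item From $e^{C\Lambda_D}$ noisy observations of the random prompts in Theorem~\ref{thm:stable}, an estimator achieves $\dist(\widehat\theta,\theta)\le1/D$ with probability at least $1-2/D$.
\item Let $\mathcal T$ be the transcript of at most $e^{c\Lambda_D}$ noisy observations of adaptively chosen prompts of any length. If $\theta_i$ denotes the weights of layer $i$, the mutual informations satisfy
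\[
\frac1D\sum_{i=1}^DI(\theta_i;\mathcal T)\le2D^{-1/5}.
\]
\end{enumerate}
\end{corollary}

For example, consider the sign of $\sum_h(V_{ih})_{11}$. The function determines this sign in every layer. By Pinsker's inequality, an audit within the budget in (ii) guesses it correctly in an expected fraction at most $\frac12+O(D^{-1/10})$ of the layers.

\section{Related work}\label{sec:related}

Recovery of a deep network from its function goes back to Fefferman \cite{fefferman}. Henry, Marchetti and Kohn \cite{hmk} described the generic fibers of unnormalized attention and conjectured those of normalized attention. Konda \cite{konda} proved the analytic case and introduced the questions about Taylor and contact orders that we answer here for residual stacks. The contraction behind the exponential orders was found by Dong, Cordonnier and Loukas \cite{dong}.

Konda \cite{llama} later proved exact generic identifiability of LLaMA-style decoders. That architecture is richer than ours, but the paper does not treat stability. Query algorithms recover one attention layer \cite{bshk,kim}. Lin et al.\ \cite{lin} extract deep decoders by a partly numerical method, under dimension conditions that bound the total number of heads by a polynomial in the width. We know of no earlier matching bounds for the dependence of recovery on depth at fixed width.

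Several tools are borrowed. The description of attention through the token distribution is standard \cite{sander,glpr}. Appendices~\ref{app:jets} and~\ref{app:stable} use apolarity and catalecticants \cite{ik}, and leave-one-out anticoncentration as in smoothed tensor decomposition \cite{bcmv}. Recovering ordered layers from a jet resembles recovering a path from its signature \cite{pss}. Theorem~\ref{thm:limit} applies Mandache's entropy argument for instability \cite{mandache} to a discrete Chen--Fliess expansion; see \cite{hr} for such expansions of neural ODEs. Its balance between block length and expansion order is familiar from product formulas \cite{bacs}. The new ingredients are the address identity, the Gray-code network, and the recovery bounds that meet these obstructions.

Our results are asymptotic in $D$, and their constants are not calibrated to deployed models. The estimator in Corollary~\ref{cor:samples} is not claimed to be computationally efficient. It remains open whether global identification already holds at the order in Theorem~\ref{thm:jets}. Width two in Theorem~\ref{thm:stable}, $1/\sqrt D$ scaling, and recovery bounds with masks, normalization and feed-forward layers also remain open.

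\appendix

\section{Moment coordinates and analytic bounds}\label{app:moments}

Write $\mu_p$ and $\kappa_p$ for the moment and cumulant tensors of order $p$ entering a layer, with $\mu_0=1$. The part of $g$ of degree $p-1$ in $z$ is linear in $\kappa_p$. By \eqref{eq:meanfield}, $\mu_p^{\rm new}$ is therefore a sum of contractions of products
\begin{equation}\label{eq:recursion}
\mu_{p'}\,\kappa_{p_1}\cdots\kappa_{p_t},\qquad p=p'-\sum_{l=1}^t(p_l-2),\quad 0\le t\le p,\quad p_l\ge1.
\end{equation}
The term $t=0$ is $\mu_p$ itself. Inductively, $\mu_p$ and $\kappa_p$ contain only terms of degree at least $p$ in the initial moments. Each degree thus receives finitely many contributions, and $\Phi_\theta$ is well defined, with coefficients polynomial in $\theta$.

Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients of a polynomial.

\begin{lemma}[Prompts determine the moment jet]\label{lem:moments}
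Let $Q(x;\mu)$ have degree at most $N<n$. Let $\widetilde Q(X)$ be its value at $x_1$ and the empirical moments of $X$. Then $\|Q\|_1\le N!\,(n+1)^N\|\widetilde Q\|_1$.
\end{lemma}

\begin{proof}
Put $\pi_\beta=\sum_{a\ge2}x_a^\beta=n\mu_\beta-x_1^\beta$. The products $x_1^\gamma\pi_{\beta_1}\cdots\pi_{\beta_q}$ of degree at most $N$ are linearly independent. Indeed, $q\le n-1$, and a monomial using $q$ distinct tokens from $x_2,\dots,x_n$ occurs in no other product with at most $q$ factors $\pi$. Hence $\widetilde Q$ determines $Q$.

By symmetry, $\widetilde Q$ is a combination of the sums $x_1^\gamma\sum x_{a_1}^{\beta_1}\cdots x_{a_q}^{\beta_q}$ over distinct indices $a_l\ge2$, with coefficient sum at most $\|\widetilde Q\|_1$. M\"obius inversion over set partitions writes each such sum in the $\pi_\beta$, with coefficient sum at most $q!$. Substituting for $\pi_\beta$ costs at most $(n+1)^N$.
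\end{proof}

We measure prompts by the largest norm of a token.

\begin{lemma}[Bounds uniform in depth and length]\label{lem:analytic}
There are constants $r_0,\rho,\rho',C>0$ with the following properties, for all $D$, $n$ and $\theta,\theta'\in\Theta_D$.
\begin{enumerate}[label=\roman*.]
\item Input tokens in $[-1,1]^d$ stay in the real ball of radius $r_0$ at every layer.
\item $S_M(X)$ is holomorphic and bounded by $C$ when all tokens are within $\rho$ of this ball and all entries of $M$ are within $\rho$ of $[-1,1]$. Within distance $\rho/2$, each layer is $(1+C/D)$-Lipschitz in $X$ and $(C/D)$-Lipschitz in its coordinates of $\theta$.
\item We have $|F_\theta-F_{\theta'}|\le C\dist(\theta,\theta')$ on real inputs, and also on the complex polydisc of radius $\rho'$ about zero, where both maps are holomorphic.
\end{enumerate}
\end{lemma}

\begin{proof}
For real inputs, $S_M$ takes convex combinations of tokens. Each layer thus increases the norm by a factor at most $1+C/D$, which gives (i). For small $\rho$, all logits have imaginary part at most $\pi/3$ in modulus. The real part of the softmax denominator is then at least half the sum of the moduli of its terms. This bound and Cauchy's estimate give (ii). Every layer fixes zero and $(1+C/D)^D\le e^C$, so composing these bounds gives (iii).
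\end{proof}

\section{Finite jets}\label{app:jets}

\subsection{The lower bound}

For $0<t\le1$, the number of monomials in $x$ and the $\mu_\beta$ of degree at most $N$ is at most
\[
e^{tN}(1-e^{-t})^{-d}\prod_{\beta\ne0}(1-e^{-t|\beta|})^{-1}.
\]
The logarithm of the product is $\sum_{l\ge1}l^{-1}\bigl((1-e^{-lt})^{-d}-1\bigr)$. This is at most $Ct^{-d}$, because $(1-e^{-u})^{-1}\le1+1/u$. Taking $t=N^{-1/(d+1)}$ shows that the image of $T_N$ lies in a space of dimension at most $\exp(CN^{d/(d+1)})$, for every $n$. An injective differential requires dimension at least $2DHd^2$. This proves the lower bound in Theorem~\ref{thm:jets}.

\subsection{Two scaling limits}

By Lemma~\ref{lem:moments}, the upper bound follows if the part of $\Phi_\theta$ of degree at most $N$ has injective differential at one point, for some $N\le C(\log D)^{1+1/d}$.

First replace each $V$ by $V/\eta$, set the odd moments to zero, and write $Z=1+\eta Y$. Then
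\[
g(z)=\sum_h\frac{V_h\nabla Y(M_h^\top z)}{1+\eta Y(M_h^\top z)}
\]
is odd. Thus $Z$ keeps this form at every layer, and $Y$ is the generating function of a linear functional that is pushed forward by $z+g(z)$. All coefficients are polynomial in $(\theta,\eta)$. At $\eta=0$ we obtain a series $\Phi^0_\theta$ with $g(z)=\sum_hV_h\nabla Y(M_h^\top z)$. Injectivity of a differential persists for small $\eta\ne0$, so it suffices to treat $\Phi^0$.

Next let $\psi$ be an even polynomial whose terms have degrees between $4$ and $k$. We work modulo $\delta^2$, use the test token $\lambda x$, and substitute
\[
Y(\xi)=\lambda^{-2}\psi(\lambda\xi)+\lambda^2\delta\bigl(\cosh(y^\top\xi/\lambda)-1\bigr).
\]
Pushforward is linear, so after $i$ layers $Y$ has the same form, with an even series $\psi_i$ and a vector $y_i$. The vector is needed only at $\delta=0$, where
\begin{equation}\label{eq:hub}
y_i=y_{i-1}+\sum_hV_{ih}\nabla\psi_{i-1}(M_{ih}^\top y_{i-1}),\qquad y_0=y.
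\end{equation}
In coordinates divided by $\lambda$, both the test token and the functional generated by $\psi_{i-1}$ are moved by
\[
z\mapsto z+\sum_h\Bigl[\lambda^{-2}V_{ih}\nabla\psi_{i-1}(\lambda^2M_{ih}^\top z)+\delta\,V_{ih}y_{i-1}\sinh(z^\top M_{ih}y_{i-1})\Bigr].
\]
Since $\psi_{i-1}$ is even, no negative powers of $\lambda$ occur. At $\lambda=0$ the first summand is $V_{ih}\nabla^2\psi_{i-1}(0)M_{ih}^\top z$. As $\nabla^2\psi(0)=0$, induction gives $\psi_i=\psi$ at $\lambda=\delta=0$. At $\lambda=0$ and first order in $\delta$, this summand therefore changes only the term linear in $x$. The remaining terms give
\begin{equation}\label{eq:Gp}
G_p=\sum_{i,h}V_{ih}y_{i-1}\,(x^\top M_{ih}y_{i-1})^p\qquad(p\ge3\text{ odd}),
\end{equation}
where \eqref{eq:hub} now has $\psi_{i-1}=\psi$.

Give $y$ degree one, and give the coefficient of $\xi^\beta$ in $\psi$ degree $|\beta|$. Our substitutions preserve degree. The part of $G_p$ of order $r$ in $\psi$ is consequently a fixed linear function of the coefficients of $\Phi^0$ of degree at most $2p+1+2rk$.

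\subsection{A Gray-code network}

Let $m=\lceil\log_2(D+1)\rceil$. Choose distinct $\mathbf g_0=0,\mathbf g_1,\dots,\mathbf g_D\in\{0,1\}^m$ with $\mathbf g_i-\mathbf g_{i-1}=\pm e_{s_i}$. The derivatives $\partial_1\psi$ of admissible polynomials span a space of dimension at least $ck^d$. We may therefore take $k=O(m^{1/d})$, generic points $\zeta^1,\dots,\zeta^{m+H-1}\in\R^d$, and admissible $\varphi_1,\dots,\varphi_m$ such that
\[
\partial_1\varphi_s(\zeta^{s'})=\mathbf 1_{s=s'}\qquad(s\le m,\ s'\le m+H-1).
\]
Define $\theta_*$ by
\[
(V_{i1},M_{i1})=(\pm e_1e_1^\top,\ e_2(\zeta^{s_i})^\top),\qquad
(V_{ih},M_{ih})=(e_1e_1^\top,\ e_2(\zeta^{m+h-1})^\top)\quad(h\ge2),
\]
using the sign in $\mathbf g_i-\mathbf g_{i-1}$. Put $\psi=\sum_su_s\varphi_s$, and take generic $x$ and $y$ with $e_2^\top y=1$. Then
\[
y_i=y+\langle\mathbf g_i,u\rangle e_1.
\]
For a head $\alpha=(i,h)$ with frequency $\zeta$, the factor $x^\top M_\alpha y_{i-1}$ is a nonzero multiple of
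\[
\ell_\alpha(u)=c_\alpha+\langle\mathbf g_{i-1},u\rangle,\qquad c_\alpha=\zeta^\top y/\zeta_1.
\]
The $c_\alpha$ are distinct within each layer.

Let a dot denote a first variation at $\theta_*$. Differentiating \eqref{eq:hub} gives
\[
\dot y_i=\dot y_{i-1}+\sum_h\Bigl[\dot V\nabla\psi(\zeta)+V\nabla^2\psi(\zeta)\bigl(\dot M^\top y_{i-1}+\zeta\,e_2^\top\dot y_{i-1}\bigr)\Bigr].
\]
Since $e_2^\top V=0$, the coordinate $e_2^\top\dot y_i$ is linear in $u$. Hence $\dot y_i$ has degree at most two in $u$ and vanishes at $u=0$. It follows that
\begin{equation}\label{eq:dotG}
\dot G_p=\sum_\alpha A_\alpha(u)\,\ell_\alpha(u)^{p-1},\qquad \deg A_\alpha\le3,
\end{equation}
where the term $\alpha$ is the variation of the corresponding term of \eqref{eq:Gp}.

Take the first $2H$ odd integers $p>4(m+H)$. Let $N$ be the largest of the numbers $2p+1+2(p+2)k$, so that $N=O(m^{1+1/d})$. Suppose the variation annihilates $\Phi^0$ through degree $N$. Since \eqref{eq:dotG} has degree at most $p+2$ in $u$, it vanishes identically for these $p$.

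Homogenize \eqref{eq:dotG}, and regard $\ell_\alpha$ as the point $(c_\alpha,\mathbf g_{i-1})$ with coordinates $t_0,\dots,t_m$. Let $\alpha$ lie in a layer $i\ge2$. Write $\mathbf g=\mathbf g_{i-1}$ and choose $s_0$ with $g_{s_0}=1$. The form
\[
L=t_{s_0}\prod_{s=1}^m\bigl(t_s-(1-g_s)t_{s_0}\bigr)\prod_{\beta\ne\alpha\text{ in layer }i}(t_0-c_\beta t_{s_0})
\]
has degree $m+H$. It vanishes at every point except $\ell_\alpha$.

The apolar pairing of a form $Q$ of degree $p+2$ with $A_\beta\ell_\beta^{p-1}$ is a nonzero constant times $(A_\beta(\partial)Q)(\ell_\beta)$. It involves only derivatives of order at most three at $\ell_\beta$. Since $p+2-4(m+H)\ge3$, Taylor expansion of $Q/L^4$ in an affine chart gives a form $Q'$ such that $Q-L^4Q'$ vanishes to order four at $\ell_\alpha$. The pairing of $Q$ with the term $\alpha$ then equals the pairing of $L^4Q'$ with the whole sum, which is zero. Thus every term with $i\ge2$ vanishes.

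In particular, the sum of the terms in each layer vanishes, including the first layer by subtraction. At $u=0$ this reads
\[
\sum_h\bigl[\dot V_hy\;a_h^p+p\,V_hy\,(x^\top\dot M_hy)\,a_h^{p-1}\bigr]=0,\qquad a_h=x^\top M_hy.
\]
The $a_h^2$ are distinct and nonzero. The $2H$ values of $p$ therefore give an invertible confluent Vandermonde system. As $V_hy\ne0$, we obtain $\dot V_hy=0$ and $x^\top\dot M_hy=0$. The permitted $x$ and $y$ are dense in $\R^d$ and in an affine hyperplane spanning $\R^d$. Hence $\dot\theta=0$, which completes the proof of Theorem~\ref{thm:jets}.\qed

\subsection{Proof of Corollary~\ref{cor:contact}}

Put $B_{ih}=U_{ih}W_{ih}^\top$. As in \cite{konda}, bilinearity gives $F_{V,t^2B}(X)=t^{-1}F_{V,B}(tX)$. A native variation thus changes the output by $t^{-1}\,\mathrm dF_{V,B}(tX)[v]$, where
\[
v=\bigl(\dot V,\ t^{-1}(\dot QW^\top+U\dot K^\top)\bigr).
\]
Orthogonally to the factor gauges, the native norm lies between constant multiples of $|t||v|$ and $|v|$. Choose a bank that determines all polynomials of degree at most $N_D$. Injectivity of $\mathrm dT_{N_D}$ bounds $\mathrm dF(tX)[v]$ on this bank below by a constant times $|t|^{N_D}|v|$. A nonzero vector in $\ker\mathrm dT_{N_D-1}$ gives the upper bound.\qed

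\section{Stable recovery}\label{app:stable}

\subsection{Proof of Proposition~\ref{prop:address}}

Normalize the order of vanishing in $s$ by $\ord s=3/2$. Put $k_*=k+\frac12$ and
\[
\omega(p)=\min\{p,\ |p-k_*|+1\},\qquad \omega_-(p)=\min\{p,\ k_*+1-p\}.
\]
Both functions are $1$-Lipschitz. Call $p$ \emph{small} if $\omega_-(p)=p$. All moments and cumulants with $p\ge1$, and all token displacements, vanish at $s=0$. They therefore have order at least $3/2$.

We prove the following by induction on the number $i$ of layers applied.
\begin{quote}
$(*)$ We have $\ord\mu_p\ge\omega(p)$, strictly unless $p\in\{0,3,k,k+1\}$. For these four values, the terms of order $\omega(p)$ are those of \eqref{eq:probe}, with $\tau_i$ in place of $\tau_0$.
\end{quote}
This holds initially, because $\omega(3)=3$ and $\omega(k)=\omega(k+1)=3/2$.

\paragraph{Cumulants.}
Assume $(*)$. The cumulant $\kappa_p$ is a sum of products $\mu_{p_1}\cdots\mu_{p_t}$ with $p_l\ge1$ and $\sum p_l=p$. If every $\omega(p_l)=p_l$, the product has order at least $p$, with equality only if all $p_l=3$. Otherwise one factor has order at least $k_*+1-p_l$. The product then has order at least $k_*+1-p$, with equality only if $t=1$ and $p=k$. Hence
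\[
\ord\kappa_p\ge\omega_-(p).
\]
For $p=3r$ we have $p<k_*+1-p$. The part of $\log Z$ of degree $3r$ in $\xi$ is therefore
\begin{equation}\label{eq:cumulant}
\frac{(-1)^{r-1}}{r}s^{2r}\tau_i^r+O(s^{2r+1}).
\end{equation}

\paragraph{Moments.}
Consider a term of \eqref{eq:recursion} with $t\ge1$. There are three cases.

If all $p_l$ are small, then $\ord\kappa_{p_l}\ge\max\{3/2,p_l\}>|p_l-2|$. The order of the term exceeds $\omega(p')+|p-p'|\ge\omega(p)$.

If $\omega(p')=p'$, the order is at least $p'+\frac32t>p\ge\omega(p)$.

Otherwise $\omega(p')=|p'-k_*|+1$, and we may suppose that $p_1$ is not small. Since $p\le p'-p_1+2+(t-1)$, the order is at least
\[
(p'-k_*+1)+(k_*+1-p_1)+\tfrac32(t-1)\ \ge\ p+\tfrac12(t-1)\ \ge\ \omega(p).
\]
By the equality cases above, order exactly $\omega(p)$ requires $t=1$, $p'=k+1$ and $p_1=k$, and so $p=3$. The contribution of this term to $Z$ is
\[
\tfrac12E\Bigl[(\xi^\top z)^2\,\xi^\top\sum_hsV_h\nabla\psi(M_h^\top z)\Bigr].
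\]
To leading order, $E$ acts on forms of degree $k+1$ as $2s$ times evaluation at $y$. The contribution is thus $s^2(\tau_{i+1}-\tau_i)$, which completes the induction.

\paragraph{The test token.}
Write its displacement as $\sum_{p\ge1}\Delta_p$, with $\Delta_p$ homogeneous of degree $p-1$ in $x$. A layer adds to $\Delta_p$ terms of the form
\[
\kappa_{p'}\,x^{\otimes(p'-1-t)}\Delta_{p_1}\cdots\Delta_{p_t},\qquad p=p'+\sum_l(p_l-2),\quad t\le p'-1.
\]
Suppose inductively that $\ord\Delta_q\ge\omega_-(q)$ for all $q$. Terms with $t=0$ preserve this bound. Let $t\ge1$. If all $p_l$ are small, the order exceeds $\omega_-(p')+|p-p'|\ge\omega_-(p)$. If $p_1$ is not small, then $p\ge p_1+p'-1-t\ge p_1$, and the order is at least $\frac32+k_*+1-p_1>\omega_-(p)$.

The bound thus persists, and only terms with $t=0$ can attain it. Summing these over the layers, with $p=3r$, and using \eqref{eq:cumulant} gives \eqref{eq:address}.\qed

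\subsection{From the jet to derivative moments}

Let $P=DH$, and let $j$ be the least integer with $j^{j/2}>P$. Then $j\asymp\log D/\log\log D$ and $\Lambda_D\asymp j\log D\asymp j^2\log j$. Set
\[
J=3j,\quad R=5J+2,\quad k=6R,\quad m=\lceil j^{3/2}\rceil,\quad N=3R+2R(k+1),\quad n=N+1.
\]
Write $a\lesssim b$ for $a\le e^{C\Lambda_D}b$. This absorbs factors $D^{O(j)}$ and $j^{O(j^2)}$.

Since $d\ge3$, we can choose $m$ distinct monomials $\psi_1=\xi_1^k,\psi_2,\dots,\psi_m$ of degree $k$, all divisible by $\xi_1$. Restrict $\psi$ to their span, and let $u$ be the coefficient vector of $(\tau_0,\psi)$.

Fix a row index $a\le d$ and take $x=y=e_a$. For a head $\alpha=(i,h)$, put $\xi_\alpha=M_\alpha^\top e_a$. Define the linear functions of $u$
\[
\ell_\alpha(u)=\tau_{i-1}(\xi_\alpha),\qquad b^{(l)}_\alpha(u)=e_l^\top V_\alpha\nabla\tau_{i-1}(\xi_\alpha)\quad(l\le d).
\]
We regard them as vectors in $\R^{m+O(1)}$. On $\Theta_D$ their entries are $O(k)$. The \emph{cubic part} of $\ell_\alpha$ lists the cubic monomials of $\xi_\alpha$. Its \emph{address part} is
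\begin{equation}\label{eq:addresspart}
\bigl(\xi_{\alpha,a}^2\ \xi_\alpha^\top z_{i-1}(\psi_s)\bigr)_{s\le m}.
\end{equation}

For a polynomial $q$, define the derivative moments
\[
\mathcal M^{(l)}(q)=\sum_\alpha\langle\nabla q(\ell_\alpha),b^{(l)}_\alpha\rangle.
\]
If $q$ is the monomial with exponent $\gamma$ and $|\gamma|=r\le R$, the coefficient of $u^\gamma$ in component $l$ of \eqref{eq:address} is $\pm\frac1r\binom r\gamma\mathcal M^{(l)}(q)$. This coefficient uses $\Phi_\theta$ only through degree $N$. Substituting \eqref{eq:probe} costs a factor at most $(2\cdot k!)^{2R}$. Using primes for a second network, Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:data}
|\mathcal M^{(l)}(q)-\mathcal M'^{(l)}(q)|\lesssim\varepsilon\|q\|_1\quad(\deg q\le R),\qquad
\varepsilon=\|T_N(\theta)-T_N(\theta')\|_1.
\end{equation}
There are $D^{O(1)}$ monomials of degree at most $R$. We may therefore pass freely between the usual coefficient norms.

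\subsection{Random layers admit interpolation}

We use the Remez inequality of Brudnyi and Ganzburg \cite{bg} in the following form. If $v$ is uniform on a convex body in $\R^\nu$ and $q$ is a polynomial of degree at most $r$, then
\begin{equation}\label{eq:remez}
\Pr\bigl(|q(v)|<(\delta/4\nu)^r\sup|q|\bigr)\le\delta\qquad(0<\delta<1).
\end{equation}
We also use that a polynomial of degree $r$ on $[-1,1]^d$ has supremum at least $C^{-r}$ times its coefficient norm.

\begin{lemma}[Separation of all heads]\label{lem:random}
For uniform $\theta\in\Theta_D$ and large $D$, the following hold with probability at least $1-1/D$.
\begin{enumerate}[label=\roman*.]
\item All entries of $\theta$ have modulus at least $D^{-3}$. The $V_\alpha$ have pairwise distances at least $D^{-5}$.
\item For $a=1$, every head $\alpha$ in layer $i$, and $0\le i'<i-1$, we have $|\xi_{\alpha,1}^2\xi_\alpha^\top(z_{i-1}-z_{i'})(\psi_1)|\gtrsim1$.
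\item For each $a$ there are polynomials $L_\alpha$ of degree at most $J$ with $L_\alpha(\ell_\beta)=\mathbf 1_{\alpha=\beta}$ and $\|L_\alpha\|_1\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) fails with probability $O(D^{-2})$. The quantity in (ii) is affine in the entry $(V_{i-1,1})_{11}$. When the scores satisfy (i), its slope has modulus at least $D^{-3(k+2)}$. A union bound gives (ii), again outside probability $O(D^{-2})$.

For (iii), fix $a$. By \eqref{eq:remez}, each $\psi$ with unit coefficient vector satisfies $|\partial_1\psi(\xi_\beta)|\ge C^{-k}$ with probability at least $1/2$, independently over the heads $\beta$. A net of mesh $C^{-k}/(2km)$ in the unit sphere has at most $C_1^{km}$ points. Take $w=C_0km=O(j^{5/2})$ with $C_0$ a large integer. By a union bound, outside probability $O(D^{-2})$, every window of $w$ consecutive layers satisfies
\begin{equation}\label{eq:window}
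\max_{\beta\text{ in the window}}|\partial_1\psi(\xi_\beta)|\ge\tfrac12C^{-k}|\psi|\ge D^{-1}|\psi|\qquad\text{for all }\psi.
\end{equation}
This event depends only on the scores.

Fix $\alpha$ in layer $i$. We construct three polynomials, each of degree at most $j$.

\emph{Nearby heads.} Polynomials of degree at most $j$ in the cubic monomials of $\xi$ span a space of functions of dimension at least $cj^d\ge cj^3$. This exceeds $(2w+1)H$. Choose such a function $q_0$, with unit coefficient norm in $\xi$, that vanishes at $\xi_\beta$ for all $\beta\ne\alpha$ within $w$ layers of $i$. It is independent of $\xi_\alpha$. By \eqref{eq:remez}, $|q_0(\xi_\alpha)|\ge D^{-Cj}$ outside probability $D^{-3}$. We regard $q_0$ as a polynomial in the cubic part, with the same coefficient norm.

\emph{The distant past.} Forms of degree $j$ on $\R^m$ span a space of dimension at least $(m/j)^j>P$. Choose one, $q_-$, that has supremum one on the unit ball and vanishes at the address parts of all heads in layers below $i-w$. It depends only on those layers. If there are no such layers, set $q_-=1$.

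Condition on all scores, and on the values outside layers $i-w,\dots,i-1$. The address part \eqref{eq:addresspart} is then an affine function of the remaining uniform variables. The coefficient of $(V_\beta)_{11}$ is $\xi_{\alpha,a}^2\xi_{\alpha,1}(\partial_1\psi_s(\xi_\beta))_s$. By \eqref{eq:window} and the score bounds in (i), the image contains a ball of radius $D^{-C}$.

Restrict $q_-$ to a diameter of this ball in a direction where $|q_-|=1$. The resulting univariate polynomial has leading coefficient of modulus one. By Chebyshev's bound, its supremum on the diameter is at least $(D^{-C}/2)^j$. Applying \eqref{eq:remez} in the $wHd^2$ free variables gives $|q_-(\ell_\alpha)|\ge D^{-Cj}$ outside probability $D^{-3}$.

\emph{The distant future.} Subtract $\xi_{\beta,a}^2\xi_\beta^\top z_D(\psi_s)$ from the address part of each $\ell_\beta$. This is a single linear change of coordinates, since it is linear in the cubic part, and its entries are $O(k)$. The new address of a head depends only on its own layer and later layers. The preceding argument, with the window $i+1,\dots,i+w$, gives $q_+$ vanishing at all heads beyond layer $i+w$, with the same lower bound at $\ell_\alpha$.

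All three polynomials have coefficient norm $\lesssim1$ in the original coordinates. Let $L_\alpha$ be $q_0q_-q_+$ divided by its value at $\ell_\alpha$. The total failure probability is $O(D^{-2})$.
\end{proof}

\subsection{Matching an arbitrary competitor}

Fix $\theta$ satisfying Lemma~\ref{lem:random}, and let $\theta'\in\Theta_D$. We prove
\begin{equation}\label{eq:jetstable}
\dist(\theta,\theta')\lesssim\varepsilon.
\end{equation}
Since $\dist\le2$, we may assume $\varepsilon\le e^{-C\Lambda_D}$ for a sufficiently large $C$. Fix $a$, and write $b_\alpha=b_\alpha^{(1)}$ and $\mathcal M=\mathcal M^{(1)}$. Evaluation at $\tau_0=\xi_1^3$, $\psi=0$ shows that $|b_\alpha|\gtrsim1$.

\paragraph{Locating the competing points.}
On polynomials of degree at most $2J+2$, with the Euclidean coefficient norm, define
\[
\mathsf Aq=\bigl(q(\ell_\alpha),\ \langle\nabla q(\ell_\alpha),b_\alpha\rangle\bigr)_\alpha\in\R^{2P}.
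\]
Let $\mathsf S$ exchange the two coordinates of each pair. Then $\mathcal M(q\tilde q)=\langle\mathsf Aq,\mathsf S\mathsf A\tilde q\rangle$. Since $4J+4\le R$, equation \eqref{eq:data} gives
\begin{equation}\label{eq:hankel}
\|\mathsf A^\top\mathsf S\mathsf A-\mathsf A'^\top\mathsf S\mathsf A'\|\lesssim\varepsilon.
\end{equation}
The polynomials $L_\alpha^2g$, with $g$ affine, give a right inverse of $\mathsf A$ of norm $\lesssim1$. Hence $\sigma_{2P}(\mathsf A^\top\mathsf S\mathsf A)\gtrsim1$. As $\|\mathsf A'\|\lesssim1$, equation \eqref{eq:hankel} forces $\sigma_{2P}(\mathsf A')\gtrsim1$. Applying \eqref{eq:hankel} again yields
\[
\mathsf Aq=0\quad\Longrightarrow\quad|\mathsf A'q|\lesssim\varepsilon\|q\|_1.
\]
Take $q=(1-\sum_\alpha L_\alpha)^2$. It follows that each competing point $\ell'_\beta$ has $|L_\alpha(\ell'_\beta)|\ge1/(2P)$ for some $\alpha$. Taking $q(t)=L_\alpha(t)^2|t-\ell_\alpha|^2$ then gives $|\ell'_\beta-\ell_\alpha|\lesssim\sqrt\varepsilon$. Assign $\beta$ to this $\alpha$.

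\paragraph{Matching the terms.}
Put $\chi_\alpha=10L_\alpha^3-15L_\alpha^4+6L_\alpha^5$. At $\ell_{\alpha'}$, the difference $\chi_\alpha-\mathbf 1_{\alpha=\alpha'}$ vanishes to third order. At a competing point assigned to $\alpha'$, this difference and its gradient are therefore $\lesssim\varepsilon$. Applying \eqref{eq:data} to $\chi_\alpha g$, with $\deg g\le2$, gives
\[
\Bigl|\langle\nabla g(\ell_\alpha),b_\alpha^{(l)}\rangle-\sum_{\beta\text{ assigned to }\alpha}\langle\nabla g(\ell'_\beta),b_\beta'^{(l)}\rangle\Bigr|\lesssim\varepsilon\|g\|_1.
\]
Linear $g$ and $|b_\alpha|\gtrsim1$ show that every $\alpha$ receives a competing head. Both networks have $P$ heads, so the assignment is a bijection, and we relabel accordingly. Linear $g$ now give $|b^{(l)}_\alpha-b'^{(l)}_\alpha|\lesssim\varepsilon$ for every $l$. Quadratic $g$ centered at $\ell_\alpha$ bound the symmetric product of $b'_\alpha$ and $\ell'_\alpha-\ell_\alpha$. Thus $|\ell'_\alpha-\ell_\alpha|\lesssim\varepsilon$.

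\paragraph{Recovering the heads.}
Use the cubics $\xi_1^2\xi_l$ for $l\le d$. Since $|\xi_{\alpha,1}|\ge D^{-3}$, their values give $|\xi'_\alpha-\xi_\alpha|\lesssim\varepsilon$. Their gradients at $\xi_\alpha$ form a triangular matrix whose inverse has norm $\lesssim1$. The vectors $b^{(l)}_\alpha$ then give $\|V'_\alpha-V_\alpha\|\lesssim\varepsilon$.

The values $V_\alpha$ are separated, so the bijections obtained for $a=1,\dots,d$ coincide. Every row of every score is therefore matched within $\lesssim\varepsilon$.

\paragraph{Recovering their order.}
Take $a=1$, and suppose the first $i'\ge0$ layers are matched in order. A head in the competitor's next layer is matched to a head $\alpha$ in some layer $i\ge i'+1$. Its address coordinate at $\psi_1$ is within $\lesssim\varepsilon$ of both
\[
\xi_{\alpha,1}^2\xi_\alpha^\top z_{i'}(\psi_1)\qquad\text{and}\qquad\xi_{\alpha,1}^2\xi_\alpha^\top z_{i-1}(\psi_1).
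\]
Lemma~\ref{lem:random}(ii) forces $i=i'+1$. Induction proves \eqref{eq:jetstable}. Errors do not compound in this induction, since all heads were already matched.

\subsection{Proof of Theorem~\ref{thm:stable}}

When $\varepsilon=0$, the preceding argument needs no norm bounds on either network. It uses only the existence of the $L_\alpha$, the distinctness of the values, and the nonvanishing of the other quantities in Lemma~\ref{lem:random}(i)--(ii). These conditions are Zariski open in $\theta$, and the lemma shows that they can be satisfied. This proves (i).

For (ii), let $f=F_\theta-F_{\theta'}$, and let $q$ be its Taylor polynomial of degree $j^3\ge N$. We may assume $\rho'\le1$. On the cube $\mathcal Q=[-\rho'/2,\rho'/2]^{nd}$, Lemma~\ref{lem:analytic} and Cauchy's estimate along rays give
\[
|f-q|\le C2^{-j^3}\dist(\theta,\theta').
\]
With normalized measures, $\|f\|_{L^2(\mathcal Q)}\le(2/\rho')^{nd/2}\|f\|_{L^2}$. Expansion in Legendre polynomials gives $\sup_{\mathcal Q}|q|\le(j^3+1)^{nd}\|q\|_{L^2(\mathcal Q)}$. By Markov's inequality, each derivative costs a further factor at most $2j^6/\rho'$. There are at most $2^{nd+N}$ monomials through degree $N$. As $n,N=O(j^2)$, we obtain
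\[
\varepsilon\lesssim\|f\|_{L^2}+2^{-j^3}\dist(\theta,\theta').
\]
Combine this with \eqref{eq:jetstable}. Since $\Lambda_D=o(j^3)$, the last term is absorbed, which gives \eqref{eq:stability}.\qed

\section{Loss of sensitivity}\label{app:limit}

\subsection{Proof of Theorem~\ref{thm:limit}}

Expand $S_M(X)$ in Chebyshev polynomials of the entries of $M$, and truncate at degree $\lceil(\log D)^2\rceil$ in each entry. By Lemma~\ref{lem:analytic} and Bernstein's geometric bound on Chebyshev coefficients, the error is at most $Ce^{-c(\log D)^2}$. This is uniform in $n$, in the complex prompts of that lemma, and in $M$ in a smaller fixed complex neighborhood of the box.

After this replacement, every layer has the form $\mathrm{id}+f$ with $\|f\|\le C/D$. The maps $f$, each defined on prompts of all lengths, lie in one fixed space $W$ of dimension $m_0\le(\log D)^C$.

Divide the network into at most $\lceil\sqrt D\rceil$ blocks of at most $\lceil\sqrt D\rceil$ layers. In one block, replace each $\mathrm{id}+f$ by $\mathrm{id}+tf$. On real prompts of norm at most $r_0$, the block is holomorphic and bounded for $|t|\le c\sqrt D$, because the total displacement stays below $\rho/2$. Its Taylor polynomial of degree $l$ in $t$ thus approximates its value at $t=1$ within $(C/\sqrt D)^l$.

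For basis elements $f_1,\dots,f_r$ of $W$, consider the operator $\varphi\mapsto\mathrm d^r\varphi[f_1,\dots,f_r]$. Apply Taylor's formula one layer at a time. This writes the coefficient of $t^p$ as a linear combination of compositions of such operators, applied to $\mathrm{id}$, with $p$ basis elements in total. There are at most $(2m_0)^p$ such expressions.

Take $l=\lfloor c_0\log D/\log\log D\rfloor$ with $c_0$ small. Every block is then within $\epsilon=e^{-c\Lambda_D}$ of a bounded subset of one fixed space $\mathcal U$ of dimension at most $D^{1/4}$. By a volume bound, the blocks split into $(C/\epsilon)^{D^{1/4}}$ classes of diameter at most $4\epsilon$.

Partition $\Theta_D$ according to the classes of all blocks. The logarithm of the number of cells is $O(D^{3/4}\Lambda_D)\le D^{4/5}$. The Lipschitz bounds in Lemma~\ref{lem:analytic} give output diameter at most $C\sqrt D\,\epsilon$. Decreasing $c$ proves (i).

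A $\dist$-ball of radius $1/(2H)$ has relative volume at most $(H!)^D(2H)^{-2DHd^2}\le2^{-D}$. The cells contained in such a ball therefore have total relative volume at most $\exp(D^{4/5})2^{-D}$. Every $\theta$ in any other cell satisfies (ii).

The approximating element of $\mathcal U$ depends holomorphically on the block's parameters, in a fixed complex neighborhood of the box, with the same error bound. By Cauchy's estimate, the derivative of a block in any unit parameter direction lies within $C\epsilon$ of $\mathcal U$. At a fixed $\theta$, the chain rule sends block derivatives to output derivatives through a bounded linear map. The image of the unit ball under the Jacobian thus lies within $C\sqrt D\,\epsilon$ of a space of dimension at most $\lceil\sqrt D\rceil D^{1/4}$. This proves (iii).\qed

\subsection{Proof of Corollary~\ref{cor:samples}}

For (i), take $n_{\rm obs}$ observations and minimize the empirical squared loss over a grid of mesh $\delta$ in $\Theta_D$. The excess loss of a grid point $\theta'$ over the true parameter has mean $\|F_{\theta'}-F_\theta\|_{L^2}^2$. Its summands are uniformly sub-Gaussian, since all outputs are bounded. A union bound and Lemma~\ref{lem:analytic} give, with probability at least $1-1/D$,
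\[
\|F_{\widehat\theta}-F_\theta\|_{L^2}^2\le C\delta^2+C\sqrt{D\log(1/\delta)/n_{\rm obs}}.
\]
Choose $\delta=e^{-C'\Lambda_D}$ and $n_{\rm obs}=\lceil\delta^{-5}\rceil$ with $C'$ large, and apply \eqref{eq:stability}.

For (ii) we use the covering argument of Yang and Barron \cite{yb}. Choose one representative in each cell of Theorem~\ref{thm:limit}. By the chain rule for relative entropy, the divergence from the transcript law at $\theta$ to the law at its representative is at most $\frac12n_{\rm obs}e^{-2c\Lambda_D}\le1$, even for adaptive prompts. Comparison with the uniform mixture over representatives gives $I(\theta;\mathcal T)\le D^{4/5}+1$. The layers are independent, so
\[
\sum_iI(\theta_i;\mathcal T)\le I(\theta;\mathcal T)\le2D^{4/5}.
\]
Dividing by $D$ completes the proof.\qed

\end{document}
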